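# EXPONENTIAL LOWER BOUNDS FOR DESCENT AND PATH FOLLOWING ON SUFFICIENT LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mangasarian and Pang showed that a sequential linear programming (SLP) algorithm solves every feasible row sufficient horizontal linear complementarity problem in finitely many steps. We construct a P-matrix problem of order $n$, with $O(n)$-bit entries, on which this algorithm needs at least $2^{n/2-1}$ steps from a suitable point of the central path. The same bound holds for every feasible line-search descent method for the complementarity gap started there. It also holds for every polygonal path that runs from large to small gap in an exponentially wide neighborhood of the central path. No diagonal scaling chosen from the matrices alone removes these bounds: one of two fixed right-hand sides defeats it.

We also determine the worst-case dependence on the handicap $\kappa$. From a strictly feasible point, some path of $\ell$ segments reaches a solution while raising the gap by a factor of at most $1+\kappa/\ell^2$, and this is sharp up to a constant. In the narrow neighborhoods of the central path, the worst-case number of segments needed to reduce the gap by a factor $\varepsilon$ is $\Theta(\sqrt{\kappa n}\,\log(1/\varepsilon))$, provided that $4n^2\le\kappa\le 2^{n/2}/n$ and $9^{-n/4}\le\varepsilon\le 9^{-3}$.

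**Key words.** Complementarity problems, sufficient matrices, bilinear program, interior-point methods, lower bounds.

**AMS subject classifications.** 90C33, 90C51, 90C60

## 1. Introduction.

Given $n\times n$ matrices $M,N$ and a vector $q$, the horizontal linear complementarity problem, HLCP $(M,N,q)$, asks for a point of
$$\mathrm{FEA}(M,N,q)\equiv\{(x,y)\in R^{2n}_+ : Mx-Ny+q=0\}$$
at which the *gap* $x^Ty$ vanishes. Extending a theorem of [5], Mangasarian and Pang [13] proved that the pair $(M,N)$ is row sufficient exactly when, for every $q$, all KKT points of the gap on this polyhedron are solutions. Such problems can therefore be solved by descent. They proposed the finite SLP algorithm for this purpose, as an alternative to interior-point methods. We ask whether either kind of method can be made efficient on the sufficient class.

The known iteration bounds involve the *handicap* of $(M,N)$. This is the least $\kappa\ge0$ such that
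$$M\xi=N\eta\ \Rightarrow\ \xi^T\eta\ \ge\ -4\kappa\sum_i(\xi_i\eta_i)^+ . \tag{1}$$
The condition comes from [11], and a matrix has finite handicap exactly when it is sufficient [17]. Classical path-following methods reduce the gap by a factor $\varepsilon$ in $O((1+\kappa)\sqrt n\log(1/\varepsilon))$ iterations [11, 14].

The handicap can be exponentially large [6, 9], but this shows only that the guarantee is weak. Moreover, a large handicap may be an accident of scaling. E.-Nagy and Végh [8] give an algorithm whose running time depends on the best handicap attainable by diagonal scaling; see also the work of Ma, Végh and Vladu [12] on Newton steps. One might thus hope that better directions, longer steps, or a well-scaled matrix would make descent or path following polynomial.

Section 3 shows that they cannot. For one pair $(M,N)$ and any scaling of it, the regions in which these methods move contain no short polygonal route to the solution, for all but at most one member of a fixed list of right-hand sides. Section 4 shows that $\sqrt\kappa$ is the exact order of the obstruction. We know of no earlier superpolynomial lower bound for these classes of methods on sufficient problems with data of polynomial length.

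Several earlier ideas bear on the proofs. Murty [15] used a triangular P-matrix to show that complementary pivoting can be exponential. For linear programming, nearly $\sqrt n$ path-following iterations can be necessary [7]. Counting the segments of a path in a neighborhood is the approach of [1, 2]. The exponential example in [1] has data of exponential length, as it must, since path following is polynomial for linear programs. Repeated folding is a familiar source of oscillation [16], and Jarre [10] proved that polygonal descent paths for Nesterov's Chebyshev–Rosenbrock function have exponentially many segments. Our additions are the feedback construction that withstands scaling, and the calibration of the folds that yields sharp bounds.

The results concern classes of methods, and they do not show that sufficient problems are hard. In particular, they do not cover unrestricted rescaling that depends on $q$, such as the adaptive rescaling in [8]. Our upper bounds assert the existence of paths and are not algorithms. They are elementary and serve to show that the lower bounds are sharp.

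We write $\circ$ for the Hadamard product and $e$ for the vector of ones. We call $(M,N)$ a *P-pair* if $M\xi=N\eta$ and $\xi\circ\eta\le0$ imply $\xi=\eta=0$. Then $N$ is nonsingular and $N^{-1}M$ is a P-matrix. Consequently the pair is sufficient and has finite handicap, and for every $q$ there are a unique solution and a strictly positive feasible point [4, 11].

We shall use the following result of [11], which passes to the horizontal form by [3].

**(F)** *If the handicap is finite and there is a strictly positive feasible point, then every positive vector equals $x\circ y$ for exactly one feasible $(x,y)$. The sublevel sets of the gap in the feasible region are compact, and a solution exists.*

The feasible points with $x\circ y=\mu e$, $\mu>0$, form the *central path*. Scaling $x$ and $y$ by positive diagonal matrices replaces the gap by
$$g_w(x,y)\equiv\sum_i x_iy_i/w_i$$
for some vector $w>0$, and the central path by the curve $x\circ y=\mu w$. We therefore identify scalings with vectors $w>0$.

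## 2. Paths and Folding.

A *path* is a continuous curve made of finitely many line segments. On the segment from $(x,y)$ to $(x',y')$, parametrized by $\tau\in[0,1]$, we have
$$x(\tau)\circ y(\tau)=(1-\tau)\,x\circ y+\tau\,x'\circ y'-\tau(1-\tau)(x-x')\circ(y-y'). \tag{2}$$
This is the componentwise form of the identity behind [13, Proposition 2.1]. The first lemma turns a condition on iterates into a condition on the path joining them.

**LEMMA 2.1.** *If the derivative of $g_w$ along a segment is nonpositive at its initial point, then the maximum of $g_w$ on the segment is attained at an endpoint.*

*Proof.* The restriction of $g_w$ is a quadratic in $\tau$. If it is convex, the claim is clear. If it is concave, it is nonincreasing. □

For each complementary pair of variables we write
$$z_i\equiv x_i-y_i,\qquad s_i\equiv x_i+y_i .$$
Our problems will be specified by one affine equation for each $z_i$. When $x_i,y_i\ge0$,
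$$0\le s_i-|z_i|=2\min(x_i,y_i)\le2\sqrt{x_iy_i}\le s_i. \tag{3}$$
Thus a pair with a small product computes an approximate absolute value.

Fix $k\ge1$ and put
$$a_j\equiv7(4/3)^{k+1-j}-6\quad(1\le j\le k+1),\qquad A\equiv a_1 .$$
Then $1\le a_j\le A\le7(4/3)^k$ and $a_{j+1}=\frac34a_j-\frac32$.

**LEMMA 2.2.** *Let $\theta$, $z_1,\dots,z_k$ and $s_1,\dots,s_k$ be affine functions that satisfy, along a path, $\theta>0$ and*
$$z_{j+1}=\tfrac32s_j-\tfrac34a_j\theta\quad(1\le j<k), \tag{4}$$
$$\big|\,s_j-|z_j|\,\big|\le\theta\quad(1\le j\le k). \tag{5}$$
*Suppose that at $p+1$ successive points of the path, $|z_1|\ge A\theta$ and the signs of $z_1$ alternate. Then the path has at least $2^kp$ segments.*

*Proof.* Define $z_{k+1}$ by (4) with $j=k$. Say that $z_j$ has $p$ *swings* if $|z_j|\ge a_j\theta$, with alternating signs, at $p+1$ successive points. At each of these points,
$$z_{j+1}\ge\tfrac32(a_j-1)\theta-\tfrac34a_j\theta=a_{j+1}\theta .$$
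Between any two consecutive ones, $z_j$ has a zero, and there
$$z_{j+1}\le\tfrac32\theta-\tfrac34a_j\theta=-a_{j+1}\theta .$$
Hence $z_{j+1}$ has $2p$ swings. By induction, $z_{k+1}$ has $2^kp$ swings, so it cannot consist of fewer than $2^kp$ monotone pieces. It is monotone on each segment. □

*Remark.* On a polynomial arc of degree at most $D$, an affine function has at most $D$ monotone pieces. Our lower bounds for paths therefore hold, after division by $D$, for curves made of such arcs and confined to the same regions.

## 3. A Pair That No Scaling Repairs.

A single chain (4) is triangular, and its folds can be smoothed away by giving the later pairs much larger weights. We therefore use two chains, each of which can drive the other. Negative feedback will preserve the P-property. Put
$$\Lambda\equiv2^k,\qquad G\equiv4^{k+3},\qquad h\equiv\Lambda G^3,$$
and note that $G\ge6\Lambda A$.

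For $b=1,2$, block $b$ consists of pairs $(x_{b,j},y_{b,j})$, $0\le j\le k$. Write
$$t_b\equiv x_{b,0},\qquad \sigma_b\equiv\sum_{j=1}^k s_{b,j}.$$
The $2k+2$ equations are
$$\begin{aligned}
z_{b,1}&=t_b-2A\theta_b,\\
z_{b,j+1}&=\tfrac32s_{b,j}-\tfrac34a_j\theta_b\qquad(1\le j<k),\\
z_{1,0}&=G(\sigma_2-\Lambda t_2)-h(1-\theta_1),\\
z_{2,0}&=G(\sigma_1+\Lambda t_1)-h(1-\theta_2).
\end{aligned} \tag{6}$$
The constants $\theta_1,\theta_2$ affect only the right-hand side. Let $b'\equiv3-b$, and let $q^b$ be the right-hand side given by $\theta_b=1$, $\theta_{b'}=0$.

**PROPOSITION 3.1.** *The matrices of (6) form a P-pair. For the right-hand side $q^b$, the following hold:*

*(a) if a feasible point has $t_b\le3A$ and $x_{b,j}y_{b,j}\le1/4$ for $1\le j\le k$, then $y_{b',0}\ge h/2$;*

*(b) the solution has $t_b=0$.*

*Proof.* Consider a solution of the homogeneous equations whose products are all nonpositive. Then $|s_i|\le|z_i|$ for every pair. Hence $|s_{b,j}|\le(3/2)^{j-1}|t_b|$ for $j\ge1$, and $|\sigma_b|\le(\Lambda-1)|t_b|$. It follows that
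$$z_{2,0}=\gamma_1t_1,\qquad z_{1,0}=-\gamma_2t_2$$
for some $\gamma_1,\gamma_2>0$. Also, $t_bz_{b,0}=t_b^2-x_{b,0}y_{b,0}\ge t_b^2$. Therefore
$$t_2^2\le\gamma_1t_1t_2,\qquad t_1^2\le-\gamma_2t_1t_2 .$$
This forces $t_1=t_2=0$, and then every $z_i$ and $s_i$ vanishes. So we have a P-pair.

(a) By (3), $s_{b,1}\le2A+1\le3A$ and
$$s_{b,j+1}\le\max\big(\tfrac32s_{b,j},\tfrac34A\big)+1 .$$
Induction gives $s_{b,j}\le3A\,2^{j-1}$, so $\sigma_b\le3A\Lambda$. Thus
$$z_{b',0}\le6A\Lambda G-h\le G^2-h\le-h/2,$$
and $y_{b',0}\ge-z_{b',0}\ge h/2$.

(b) Set $t_1=t_2=y_{b,0}=0$, and set the pairs $(b',j)$, $j\ge1$, to zero. Define $x_{b,j}=(z_{b,j})^+$ and $y_{b,j}=(-z_{b,j})^+$ successively from (6). The computation in (a) gives $z_{b',0}<0$, so $y_{b',0}=-z_{b',0}$ completes a solution. The solution is unique. □

We now come to the main result. The case $d=1$ has order $n=2k+2$ and two right-hand sides.

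**THEOREM 3.2.** *For all integers $k,d\ge1$ there are a P-pair $(M,N)$ of order $n=2d(k+1)$ and a set $Q$ of $2^d$ right-hand sides, all with rational entries of $O(k)$ bits, having the following property. For every $w>0$ and all but at most one $q\in Q$, there is a $\bar\mu>0$ such that a path in $\mathrm{FEA}(M,N,q)$ has at least $2^k$ segments whenever*

*(i) it starts at a point with $x\circ y\ge\bar\mu w$;*

*(ii) it satisfies $x\circ y\le4^k\bar\mu w$ throughout; and*

*(iii) it ends within distance 1 of the solution in the maximum norm.*

*Proof.* First let $d=1$, and take (6) with $Q=\{q^1,q^2\}$. Put
$$W_b\equiv\max_{1\le j\le k}w_{b,j},\qquad v\equiv w_{2,0},\qquad \bar\mu\equiv\frac1{4\Lambda^2W_2}.$$
Choose $b=2$ if $W_1\ge W_2$ or $v\ge G^2W_2$, and $b=1$ otherwise. Consider a path for $q^b$ that satisfies (i)–(iii).

Condition (ii) reads $x\circ y\le w/(4W_2)$. In both cases $W_b\le W_2$, so $x_{b,j}y_{b,j}\le1/4$ for $1\le j\le k$. By (3), block $b$ satisfies (4) and (5) with $\theta=1$.

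At the end of the path, Proposition 3.1(b) gives $t_b\le1\le A$, and hence $z_{b,1}\le-A$. By Lemma 2.2 it remains to prove that $t_b\ge3A$ at the start.

*Case $b=2$.* Every feasible point satisfies $t_2\ge z_{2,0}\ge G\sigma_1\ge0$. If $W_1\ge W_2$, then (i) and (3) give
$$\sigma_1\ge2\sqrt{\bar\mu W_1}\ge1/\Lambda,$$
so $t_2\ge G/\Lambda\ge6A$. Suppose instead that $v\ge G^2W_2$. Since $z_{2,0}\ge0$, we have $t_2\ge y_{2,0}$, and so
$$t_2\ge\sqrt{\bar\mu v}\ge G/(2\Lambda)\ge3A .$$

*Case $b=1$.* Suppose that $t_1<3A$ at the start. Proposition 3.1(a) gives $y_{2,0}\ge h/2$. Since $v<G^2W_2$, condition (ii) yields
$$t_2\le\frac{G^2}{4}\cdot\frac2h=\frac1{2\Lambda G}.$$
On the other hand, (i) and (3) give $\sigma_2\ge2\sqrt{\bar\mu W_2}=1/\Lambda$. Therefore
$$t_1\ge z_{1,0}=G(\sigma_2-\Lambda t_2)\ge G/\Lambda-\tfrac12>3A,$$
a contradiction.

For general $d$, take the direct sum of $d$ copies of (6), with $Q=\{q^1,q^2\}^d$. The restriction of $w$ to each copy selects an index $b$ as above. Exactly one member of $Q$ avoids the selected index in every copy. For any other member, choose a copy in which the selected index occurs, take its $\bar\mu$, and project the path onto that copy. □

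We call the members of $Q$ covered by the theorem *nonexceptional* for $w$. Recall that each iteration of the SLP algorithm finds a vertex minimizing the linearization of the gap at the current point. It then minimizes the gap on the segment toward that vertex.

**COROLLARY 3.3.** *In Theorem 3.2, assume $n\le4^k$, which always holds for $d=1$. Let $q$ be nonexceptional for $w$, and start at the feasible point with $x\circ y=\bar\mu w$.*

*Consider any method whose iterates are feasible, whose search directions have nonpositive derivative for $g_w$, and whose iterates have $g_w$ at most $4^k/n$ times its initial value. It needs at least $2^k$ iterations to come within distance 1 of the solution.*

*In particular, the SLP algorithm applied to the scaled problem solves at least $2^k$ linear programs, however ties are broken.*

*Proof.* The initial value of $g_w$ is $n\bar\mu$. By Lemma 2.1, $g_w\le4^k\bar\mu$ on the whole path joining the iterates. This implies (ii).

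The SLP directions have nonpositive derivative, and the SLP steps do not increase the gap. If a linear program returns a complementary vertex, the full step to that vertex also has these properties. Each linear program accounts for at most one segment. □

For $w=e$, the admissible directions include the Newton directions
$$y\circ\Delta x+x\circ\Delta y=\gamma\,(x^Ty/n)\,e-x\circ y,\qquad 0\le\gamma\le1,$$
used in affine-scaling, potential-reduction and path-following methods. The next result requires neither descent nor a particular starting point.

**COROLLARY 3.4.** *In Theorem 3.2, let $q$ be nonexceptional for $w$. Consider the set of strictly positive feasible points with*
$$\max_i\,x_iy_i/w_i\ \le\ 4^k\,\min_i\,x_iy_i/w_i .$$
*Every path in this set from a point of sufficiently large gap to a point of sufficiently small gap has at least $2^k$ segments.*

*Proof.* Let $\nu\equiv\min_ix_iy_i/w_i$. A sufficiently large gap gives $\nu\ge\bar\mu$. A sufficiently small gap gives $\nu<\bar\mu$, and it gives (iii) by the compactness in (F) and the uniqueness of the solution. The part of the path beginning at its last point with $\nu=\bar\mu$ then satisfies (i)–(iii). □

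Thus any list of fewer than $2^d$ scalings, computed from $(M,N)$ at unlimited cost, is defeated by a single $q\in Q$.

*Remark.* An exceptional right-hand side is to be expected. For any P-pair, let $(x^*,y^*)$ and $(x^-,y^-)$ be the solutions for $q$ and $-q$. The ray
$$(1+\tau)(x^*,y^*)+\tau(x^-,y^-),\qquad\tau\ge0,$$
is feasible for $q$. Along it,
$$x\circ y=\tau(1+\tau)\,w,\qquad w\equiv x^*\circ y^-+x^-\circ y^*\ge0 .$$
So if zero weights are admitted, every individual problem has a straight weighted central path. These weights are computed from the solution itself.

## 4. The Exact Role of the Handicap.

We next express the obstruction in terms of $\kappa$. For nonnegative numbers, the inequality of arithmetic and geometric means gives
$$(x_i-x_i')(y_i-y_i')\le\Big(\sqrt{x_iy_i}-\sqrt{x_i'y_i'}\Big)^2. \tag{7}$$
The upper bounds will follow from (1), (2) and (7).

For the lower bounds we must estimate the handicap of a chain. Given a solution of the homogeneous equations, define
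$$\rho_i\equiv\sqrt{(s_i^2-z_i^2)^+},\qquad\rho\equiv\Big(\sum_i\rho_i^2\Big)^{1/2}.$$
Then $|s_i|\le|z_i|+\rho_i$.

**LEMMA 4.1.** *(a) If $\|z\|_2\le C\rho$ for every solution of the homogeneous equations, then $(M,N)$ is a P-pair of handicap at most $C^2/4$.*

*(b) Let $\alpha,\beta\ge0$. If $k$ of the pairs satisfy $|z_1|\le\alpha A\rho$ and $|z_{j+1}|\le\frac32|s_j|+\beta A\rho$ for $1\le j<k$, then*
$$\|(z_1,\dots,z_k)\|_2\le\big(7(\alpha+2\beta)2^k+3(3/2)^k\big)\rho .$$

*Proof.* (a) We have $4\xi_i\eta_i=s_i^2-z_i^2$. Hence
$$\xi^T\eta\ge-\|z\|_2^2/4\ge-C^2\rho^2/4=-C^2\sum_i(\xi_i\eta_i)^+ .$$
If $\xi\circ\eta\le0$, then $\rho=0$, so $z=s=0$.

(b) With $c\equiv(3+2\beta A)\rho$, the hypothesis gives $|z_{j+1}|+c\le\frac32(|z_j|+c)$. Thus
$$|z_j|\le(3/2)^{j-1}\big((\alpha+2\beta)A+3\big)\rho .$$
Now use $\sum_{j\le k}(9/4)^{j-1}\le(9/4)^k$ and $(3/2)^kA\le7\cdot2^k$. □

Both remaining constructions contain $m$ *clock pairs*, whose equations are $x_i=y_i$. Let $t$ denote the mean of $s_i/2$ over these pairs. At a feasible point, $t$ is the mean of their values $\sqrt{x_iy_i}$. For a homogeneous solution, $|s_i|=\rho_i$ on the clock pairs, and hence
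$$|t|\le\rho/(2\sqrt m). \tag{8}$$

**THEOREM 4.2.** *Let $\kappa\ge0$, and let $\ell$ be a positive integer.*

*(a) Suppose that $(M,N)$ has handicap at most $\kappa$. Every strictly positive feasible point, of gap $g_0$, is joined to a solution by a feasible path of at most $\ell$ segments on which*
$$x^Ty\le(1+\kappa/\ell^2)\,g_0 .$$

*(b) There is an HLCP with a P-pair of order $2\lfloor\log_2\ell\rfloor+2$ and handicap at most $\kappa$, together with a central point of gap $g_0$, having the following property. Every feasible path of at most $\ell$ segments from that point to a point of gap at most $g_0/8$ contains a point with*
$$x^Ty>2^{-14}(\kappa/\ell^2)\,g_0 .$$

*Proof.* (a) Let $(x^0,y^0)$ be the given point. By (F), choose feasible points with
$$x^j\circ y^j=(1-j/\ell)^2\,x^0\circ y^0,\qquad 0\le j\le\ell .$$
The last is a solution. Let $(\xi,\eta)$ be the difference of two consecutive points. By (7), $\sum_i(\xi_i\eta_i)^+\le g_0/\ell^2$, so (1) gives $\xi^T\eta\ge-4\kappa g_0/\ell^2$. Sum the components of (2) and use $\tau(1-\tau)\le1/4$.

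(b) Put $\Gamma\equiv2^{-14}\kappa/\ell^2$, and choose $k$ with $\ell<2^k\le2\ell$. If $\Gamma<1$, take $M=N=I$ and $q=0$; the starting point already satisfies the conclusion.

Otherwise let $m=k$, $n=2k$ and $\theta=2\sqrt{\Gamma n}$. Use $m$ clock pairs and a chain of $k$ pairs governed by (4) and
$$z_1=\theta A(12t-7).$$
By (8), Lemma 4.1(b) applies with $\alpha=6\theta/\sqrt m=12\sqrt{2\Gamma}$ and $\beta=0$. It gives
$$\|z\|_2\le122\sqrt\Gamma\,2^k\rho\le244\sqrt\Gamma\,\ell\rho\le2\sqrt\kappa\,\rho .$$
So we have a P-pair of handicap at most $\kappa$.

Start at the point with $x\circ y=e$. There $g_0=n$ and $t=1$, so $z_1\ge A\theta$. A gap of at most $n/8=m/4$ forces $t\le1/2$, and hence $z_1\le-A\theta$.

If the gap never exceeded $\Gamma n=\theta^2/4$, then (3) would give (5). Lemma 2.2 would then require $2^k>\ell$ segments. □

In particular, the worst-case number of segments needed to reach a solution without more than doubling the initial gap is $\Theta(1+\sqrt\kappa)$. For $\kappa=0$ one segment suffices, as the convexity in [13, Proposition 2.1] also shows.

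*Remark.* Leaving the feasible region does not provide a shortcut in the chain example. On all of $R^{2n}$, define the residual
$$r\equiv\max\big(\|Mx-Ny+q\|_\infty,\ \|\min(x,y)\|_\infty\big).$$
Read $z_j$ as the right-hand side of its defining equation. Then $|s_j-|z_j||\le3r$ and $t\le3r/2$. The starting point has $r\le1$. By Lemma 2.2, any path of fewer than $2^k$ segments from that point to a point with $r\le1/3$ passes through a point with $r>\theta/3$.

### 4.1. Neighborhoods of the central path.

Write $\mu\equiv x^Ty/n$. For $p=2$ and $p=\infty$, let $\mathcal N_p$ be the set of strictly positive feasible points with
$$\|x\circ y-\mu e\|_p\le\mu/2 .$$
Clearly $\mathcal N_2\subseteq\mathcal N_\infty$. We prove the upper bound in the smaller neighborhood and the lower bound in the larger one.

**THEOREM 4.3.** *(a) Suppose that the handicap is at most $\kappa$ and that there is a strictly positive feasible point. For $\mu_0>0$ and $0<\varepsilon<1$, the central points with parameters $\mu_0$ and $\varepsilon\mu_0$ are joined in $\mathcal N_2$ by a path of at most*
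$$\Big\lceil2\sqrt{(1+\kappa)n}\,\ln(1/\varepsilon)\Big\rceil$$
*segments.*

*(b) Let $4n^2\le\kappa\le2^{n/2}/n$ and $9^{-n/4}\le\varepsilon\le9^{-3}$. There is an HLCP with a P-pair of order $n$ and handicap at most $\kappa$ for which every path in $\mathcal N_\infty$ from $\mu=1/\varepsilon$ to $\mu=1$ has at least*
$$\sqrt{\kappa n}\,\log_9(1/\varepsilon)/1600$$
*segments.*

*Proof.* (a) Let $\delta\equiv1/(4\sqrt{(1+\kappa)n})$. Take central points with parameters $\mu_1$ and $\mu_2\in[(1-\delta)^2\mu_1,\mu_1]$, and let $(\xi,\eta)$ be their difference. By (7) and (1),
$$\|\xi\circ\eta\|_1\le(2+4\kappa)\,n\delta^2\mu_1\le\mu_1/4 .$$
By (2), on the chord between them we have $x\circ y=\lambda e-E$, where $\lambda\ge9\mu_1/16$ and $\|E\|_1\le\mu_1/16$. Hence $\mu\ge\mu_1/2$ and
$$\|x\circ y-\mu e\|_2\le\|E\|_2\le\mu/8 .$$
So the chord lies in $\mathcal N_2$. The count follows from $(1-\delta)^2\le\exp(-2\delta)$.

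(b) We make a single chain fold at every scale of $\mu$. Let $T\equiv\lfloor\log_9(1/\varepsilon)\rfloor-1$, and let $k$ be the largest integer with $2^k\le\sqrt{\kappa n}/200$. The hypotheses force $n\ge35$ and give
$$2\le T\le n/4,\qquad1\le k\le n/4 .$$
Put $m\equiv n-T-k\ge n/2$ and $S\equiv4n$. The problem consists of three groups of pairs:

- There are $m$ clock pairs.
- There are $T$ pairs, marked by primes, with equations $z_i'=S(\zeta_{i-1}-3^i)$ for $1\le i\le T$. Here $\zeta_0\equiv t$ and $\zeta_i\equiv s_i'/S-3^i$.
- There are $k$ pairs governed by $z_1=16A\zeta_T$ and by (4), with the variable quantity $\theta\equiv4t$.

*The handicap.* For a homogeneous solution, $|\zeta_i|\le|\zeta_{i-1}|+\rho_i'/S$. By (8),
$$|\zeta_i|\le\Big(\frac1{2\sqrt m}+\frac{\sqrt T}{S}\Big)\rho\le\frac\rho{\sqrt n}\qquad(0\le i\le T).$$
Thus $\|z'\|_2\le S\sqrt{T/n}\,\rho\le2n\rho$. Lemma 4.1(b) applies to the last group with $\alpha=16/\sqrt n$ and $\beta=3/\sqrt n$.

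By Lemma 4.1(a), we have a P-pair, and the square root of its handicap is at most
$$n+77\cdot2^k/\sqrt n+(3/2)^{k+1}.$$
The first two terms are at most $0.5\sqrt\kappa$ and $0.385\sqrt\kappa$. Since $3/2\le2^{2/3}$ and $2^k\le\kappa^{3/4}/200$, the third is at most $0.05\sqrt\kappa$. So the handicap is at most $\kappa$.

*The number of segments.* In $\mathcal N_\infty$ we have $\sqrt{\mu/2}\le t\le\sqrt{3\mu/2}$. By (3), every pair satisfies
$$0\le s_i-|z_i|\le2\sqrt3\,t<4t .$$
In particular, (5) holds.

Let $f_i(u)\equiv|u-3^i|-3^i$, and let $f$ be the result of applying $f_1,\dots,f_T$ in that order. We have $|\zeta_i-f_i(\zeta_{i-1})|\le4t/S$. Since each $f_i$ is nonexpansive,
$$|\zeta_T-f(t)|\le4tT/S\le t/4. \tag{9}$$

Consider the values
$$c_i\equiv3^i+2\sum_{1\le j<i}3^j=2\cdot3^i-3,\qquad1\le i\le T .$$
The first $i-1$ maps take $c_i$ to $3^i$. The map $f_i$ takes this to $-3^i$, and each later map only reverses the sign. Hence $f(c_i)=(-1)^{T-i+1}3^i$, and $|f(c_i)|\ge c_i/2$. By (9), at a point of $\mathcal N_\infty$ with $t=c_i$, the quantity $z_1$ has sign $(-1)^{T-i+1}$ and
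$$|z_1|\ge4At=A\theta .$$

The path starts with $t\ge3^{T+1}/\sqrt2>c_T$ and ends with $t\le\sqrt{3/2}<c_1$. So $t$ takes the values $c_T,\dots,c_1$ in that order, and Lemma 2.2 gives at least $2^k(T-1)$ segments. Finally, $2^k\ge\sqrt{\kappa n}/400$ and $T-1\ge\frac14\log_9(1/\varepsilon)$. □
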